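# The Cost of Hedging Exotic Options with a Continuum of Vanilla Options under Convex Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the hedging of an exotic option when stocks trade freely and a continuum of vanilla options trades at a small proportional cost $\epsilon$. Mid prices are martingales, and the risk measure belongs to a class containing entropic risk, power shortfall risk and expected shortfall. Suppose that the state is a nondegenerate Itô process and that the vanillas span the Greeks of all orders, subject to growth bounds. We then bound the excess of the indifference price over the model price, from above and below, through a static problem: find the smallest vanilla portfolio matching about $\log_2\log(1/\epsilon)$ orders of Greeks.

For an Asian call on a Brownian index, hedged until expiry with the forward and calls of the same maturity, the excess is $\epsilon(\log 1/\epsilon)^{\log_4 5}$ up to powers of $\log\log(1/\epsilon)$, for every risk measure in the class. For barrier options in the Heston model, hedged before expiry and inside a compact region with a band of longer-dated puts, it is at most $\epsilon(\log 1/\epsilon)^{C\log\log\log(1/\epsilon)}$.

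## 1 Introduction

The effect of a small bid-ask spread $\epsilon$ on hedging has been studied extensively. When preferences are smooth and no hedging instrument is redundant, the usual conclusion is that the indifference price exceeds the frictionless price by

$$\Pi(\epsilon)\sim c\,\epsilon^{2/3}, \tag{1.1}$$

and that the traded volume grows like $\epsilon^{-1/3}$. See, for instance, [20, 1, 15, 2].

An exotic option, however, can be hedged with a whole smile of vanilla options. İlhan, Jonsson and Sircar [11] combine dynamic stock trading with a *static* vanilla position, chosen under a convex risk measure. They justify the restriction to static positions by the cost of trading options, but leave that cost outside their model. They also find that the problem becomes much less tractable away from the entropic risk measure.

We put the cost into the model and remove the restriction. We then ask how far from static a good hedge is, what it costs, and how the answer depends on the risk measure.

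### Nearly Static Hedges

Our answer involves the size $N_m$ of the smallest vanilla portfolio that matches the Greeks of the exotic up to order $m$ at one instant. Under the martingale, spanning and growth assumptions of Section 2, Theorem 2.5 bounds $\Pi(\epsilon)/\epsilon$ on both sides in terms of this static problem, at

$$m\approx\log_2\log(1/\epsilon).$$

In particular, the volume of options that must be traded grows more slowly than any power of $1/\epsilon$. This is the sense in which good hedges are nearly static. The number of trades may still be large.

The bounds can be sharp. Take an arithmetic Asian call on a Brownian index, hedged with the forward and all calls of the same maturity. Theorem 4.1 gives

$$\Pi(\epsilon)=\epsilon\,\Big(\log\frac1\epsilon\Big)^{\log_4 5}\Big(\log\log\frac1\epsilon\Big)^{O(1)},\qquad \log_4 5=1.1609\ldots \tag{1.2}$$

The exponent is the same for entropic risk, for the power shortfall risk of [11] and for expected shortfall. Other averaging weights produce every positive exponent.

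The double logarithm has a simple informal explanation. The volatility of a net Greek is the next net Greek. Keeping the Greek of order $j$ within a band of width $w_j$ therefore requires a volume of order $w_{j+1}^2/w_j$. At a fixed volume per order, the width can be squared at each step down. Controlling $m$ orders then leaves an exposure of order $2^{-2^m}$.

Section 2 formulates the problem and states the general bounds. Section 3 proves the two lemmas behind them and discusses related work. Section 4 treats Asian options. Section 5 treats barrier and volatility options in the Heston model, with hedging confined to a compact region. Section 6 concludes.

## 2 Problem Formulation & Main Result

We work on a filtered probability space satisfying the usual conditions, with zero interest rates. Hedging ends at a stopping time $\tau\le T$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\epsilon$, on the order $m$ or on the strategy.

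### 2.1 Convex Risk Measures

Let $\rho:L^1\to(-\infty,\infty]$ be monotone, translation invariant and convex [8], normalized so that $\rho(0)=0$. A loss $L$ has risk $\rho(-L)$.

**Assumption 2.1.** There are $a,c,C>0$ and $p\ge1$ such that, for all $L\in L^1$,

$$\mathbb E[L]+c\min\big(1,\mathbb E|L-\mathbb EL|\big)^p\le\rho(-L)\le C\,\mathbb E[e^{aL}]. \tag{2.1}$$

Shortfall risk with a power or exponential loss function $\ell$ satisfies (2.1). The exponential case is the entropic risk measure. To check this, let $\ell(y_0)>0$ be the shortfall threshold, and put $\phi(y)=(\ell(y_0+y)-\ell(y_0))/\ell'(y_0)$. After normalization,

$$\rho(-L)=\inf\{v:\mathbb E\phi(L-v)\le0\}.$$

We have $y+\psi(|y|)\le\phi(y)\le Ce^{ay}-c$, for some convex increasing $\psi$ with $\psi(y)\ge c\min(1,y)^2$. The second inequality gives the upper bound in (2.1). The first gives the lower bound, by Jensen's inequality and $\mathbb E|L-\mathbb EL|\le2\mathbb E|L-v|$.

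Expected shortfall at a level in $(0,1)$ also satisfies (2.1). It is at most $C\mathbb E[L^+]$. For the lower bound, use the density $1+c(\Sigma-\mathbb E\Sigma)$ in its dual representation, where $\Sigma=\operatorname{sgn}(L-\mathbb EL)$ and $c$ is small.

We will use the following consequence of convexity and (2.1). If $Z$ is a continuous martingale with $Z_0=0$ and $\langle Z\rangle_\tau\le1$, and $0\le h\le1$, then

$$L\le h(1+Z_\tau)\quad\Longrightarrow\quad\rho(-L)\le h\,\rho(-1-Z_\tau)\le Ch. \tag{2.2}$$

### 2.2 Dynamic Hedging with Costly Options

Let $W=(W',W'')$ be a Brownian motion, with $W''$ of dimension $k\ge1$. Stock trading is free and produces the gains $\int\theta\cdot dW'$. The vanilla options are indexed by a separable metric space $I$ and have mid prices $C^i$. The exotic has model price $C^e$, and the investor owes $C^e_\tau$ at time $\tau$.

**Assumption 2.2.** Up to time $\tau$, a state process $dX_t=\mu_t\,dt+\sigma_t\,dW_t$ stays in a closed convex set $D\subset\mathbb R^d$, and

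$$dC^i_t=\Delta^i_t\cdot dW'_t+\varsigma_t\,f^i(t,X_t)\cdot dW''_t,\qquad dC^e_t=\Delta^e_t\cdot dW'_t+\varsigma_t\,g_t(X_t)\cdot dW''_t .$$

The coefficients are progressively measurable, jointly with $i$. The quantities $\mu,\sigma,\Delta^i,\Delta^e,f^i,g_t(X_t)$ and the positive scalars $\varsigma,1/\varsigma$ are bounded by a constant $C_0\ge1$. Moreover, $|\sigma_t^\top v|\ge|v|/C_0$ for all $v\in\mathbb R^d$.

For $t<T$, the functions $f^i$ are smooth in $(t,x)$, with derivatives continuous in $i$. The random field $g_t(x)$ is adapted, and all $\partial_x^\alpha g$ and $\partial_t\partial_x^\alpha g$ exist and are continuous in $(t,x)$.

Thus $f^i$ and $g$ are the exposures that the stocks cannot offset. In a stochastic volatility model they are vegas. Allowing $g$ to be random accommodates path dependence.

A *portfolio* is a finite signed measure $\lambda$ on $I$, and its *size* $|\lambda|$ is its total variation. An *option strategy* is an adapted, right-continuous, piecewise constant portfolio process, with $\lambda_{0-}=0$ and almost surely finitely many trades. Its *turnover* and *net exposure* are

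$$V=\sum_{0\le t\le\tau}|\lambda_t-\lambda_{t-}|,\qquad u_t(x)=g_t(x)-\int f^i(t,x)\,\lambda_t(di).$$

No bound is placed on the number of trades. The hedges of [11] trade options only at time zero.

A pair $(\theta,\lambda)$ is admissible if $\mathbb E[V^2+\int_0^\tau|\theta|^2dt]<\infty$. Each unit traded costs $\epsilon$. After receiving the premium $C_0^e$, the investor's loss is therefore

$$L=\int_0^\tau\Big(\Delta^e_t-\int\Delta^i_t\,\lambda_t(di)-\theta_t\Big)\cdot dW'_t+\int_0^\tau\varsigma_t\,u_t(X_t)\cdot dW''_t+\epsilon V. \tag{2.3}$$

We define

$$\Pi(\epsilon)=\inf_{(\theta,\lambda)}\rho(-L).$$

By (2.1), we always have $\rho(-L)\ge\epsilon\,\mathbb EV$. In particular, an investor without the exotic does best by not trading. The seller's indifference price is thus $C_0^e+\Pi(\epsilon)$.

### 2.3 The Static Matching Problem

We call $\partial_x^\alpha u_t(X_t)$ a *net Greek of order* $|\alpha|$. Let $\mathcal P_m$ be the space of polynomials $q(z)=\sum_{|\alpha|\le m}q_\alpha z^\alpha$ with coefficients in $\mathbb R^k$. We write $q(\partial)f=\sum q_\alpha\cdot\partial_x^\alpha f$, and we let $|q|_1$ be the sum of the absolute values of all coefficients. Set

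$$\|q\|_{t,x}=\sup_{i\in I}|q(\partial)f^i(t,x)|.$$

**Assumption 2.3.** There is $b\ge1$ such that the following hold for every $m$, with $M_m=\exp(C_0(m+1)^b)$.

- *Growth.* For $|\alpha|\le m$, the derivatives $\partial_x^\alpha f^i$ and $\partial_t\partial_x^\alpha f^i$ are bounded by $M_m$ on $[0,T]\times D$. The same derivatives of $g_t$ are bounded by $M_m$ at $x=X_t$, for $t\le\tau$.
- *Spanning.* We have $|q|_1\le M_m\|q\|_{t,x}$ for $q\in\mathcal P_m$ and $(t,x)\in[0,T]\times D$.

**Definition 2.4.** We set

$$N_m(t)=\sup\big\{|q(\partial)g_t(X_t)|:\ q\in\mathcal P_m,\ \|q\|_{t,X_t}\le1\big\},$$

and define $\dot N_m(t)$ in the same way with $\partial_tg$ in place of $g$. Put

$$\underline N_m=\frac1T\,\mathbb E\int_0^\tau N_m(t)\,dt,\qquad \overline N_m=1+\Big\|\sup_{t\le\tau}\big(N_{m+2}(t)+\dot N_m(t)\big)\Big\|_{L^\infty}.$$

Finally, $A_m$ is the least constant $A\ge1$ for which

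$$\sup_i|\partial' q(\partial)f^i(t,x)|\le A\,\|q\|_{t,x} \tag{2.4}$$

for all $\partial'\in\{\partial_t,\partial_{x_1},\dots,\partial_{x_d}\}$, $q\in\mathcal P_{m+1}$ and $(t,x)\in[0,T]\times D$.

The dual unit ball of $(\mathcal P_m,\|\cdot\|_{t,x})$ is the closed convex hull of the functionals $q\mapsto\pm q(\partial)f^i(t,x)$. Hence every functional of dual norm less than $v$ has the form

$$q\mapsto\int q(\partial)f^i(t,x)\,\lambda(di),\qquad\text{with }\lambda\text{ finitely supported and }|\lambda|\le v. \tag{2.5}$$

It follows that $N_m(t)$ is the infimum of the sizes of the portfolios whose net Greeks of order at most $m$ vanish at time $t$. Assumption 2.3 gives

$$N_m,\ \dot N_m\le M_m^2,\qquad A_m\le M_{m+2}^2. \tag{2.6}$$

None of these quantities involves $\rho$ or $\epsilon$. Throughout, we write

$$n=\big\lceil\log_2\log(1/\epsilon)\big\rceil,\qquad n'=n-\big\lceil(b+1)\log_2n\big\rceil .$$

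**Theorem 2.5.** *Under Assumptions 2.1–2.3, for all small $\epsilon$,*

$$\underline N_{n'}-1\ \le\ \frac{\Pi(\epsilon)}{\epsilon}\ \le\ C\,n^{4d}A_n^2\,\overline N_n . \tag{2.7}$$

*In particular, $\Pi(\epsilon)\le\epsilon\exp\big(C(\log\log1/\epsilon)^b\big)$. The bounds in (2.7) also hold for the expected turnover of any strategy whose risk is at most $2\Pi(\epsilon)$.*

One consequence is that $\Pi(\epsilon)=O(\epsilon)$ is possible only if $\sup_mN_m(t)<\infty$ almost everywhere. In other words, portfolios of bounded size must be able to match the Greeks to every order.

The theorem rests on two lemmas, which are proved in Section 3.

**Lemma 2.6.** *Under Assumptions 2.2 and 2.3, for every $m\ge1$ there is an option strategy, closed out at $\tau$, such that*

$$|u_t(X_t)|\le C\,m^d\,\overline N_m\,4^{-2^m}\quad(t<\tau),\qquad V\le C\,m^{4d}A_m^2\,\overline N_m\,(1+Z_\tau).$$

*Here $Z$ is a continuous martingale with $Z_0=0$ and $\langle Z\rangle_\tau\le1$. The constant $C$ depends only on $C_0,T,d$ and $k$.*

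**Lemma 2.7.** *Let Assumptions 2.1 and 2.2 hold. Suppose that Assumption 2.3 holds with $T$ and $\tau$ replaced by some $T_0\le T$ and $\tau_0=\tau\wedge T_0$. Then, for small $\epsilon$, every admissible pair with $\rho(-L)\le\sqrt\epsilon$ satisfies*

$$\mathbb EV\ge\frac1T\,\mathbb E\int_0^{\tau_0}N_{n'}(t)\,dt-1 .$$

*Proof of Theorem 2.5.* Apply Lemma 2.6 with $m=n$, and choose $\theta$ to cancel the first integral in (2.3). Since $4^{-2^n}\le\epsilon$, we obtain $L\le h(1+Z_\tau)$ for a martingale $Z$ as in (2.2), with $h=C\epsilon n^{4d}A_n^2\overline N_n$. By (2.6), $h\le\epsilon\exp(Cn^b)=\epsilon^{1-o(1)}$. The upper bounds now follow from (2.2).

In particular, $2\Pi(\epsilon)<\sqrt\epsilon$ for small $\epsilon$. The remaining assertions follow from Lemma 2.7 and the inequality $\rho(-L)\ge\epsilon\,\mathbb EV$. □

## 3 Proofs of Lemma 2.6 and Lemma 2.7

### 3.1 Construction of the Hedge

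*Proof of Lemma 2.6.* Write $A=A_m$, $N=\overline N_m$ and $J=\dim\mathcal P_m\le Cm^d$. Trading proceeds in rounds.

*Step 1: coordinates.* Let a round start at time $t_0$, and write $\|\cdot\|_0=\|\cdot\|_{t_0,X_{t_0}}$. By John's theorem [14], there is a Euclidean norm on $\mathcal P_m$ lying between $\|\cdot\|_0$ and $\sqrt J\,\|\cdot\|_0$. Orthonormalize the monomials in this norm, in a fixed order of increasing degree. We obtain a basis $p_1,\dots,p_J$ with

$$\|p_a\|_0\le1,\qquad\sum_a|c_a|\le J\,\Big\|\sum_ac_ap_a\Big\|_0 . \tag{3.1}$$

The degree $j(a)$ of $p_a$ is the same in every round. The $p_a$ with $j(a)\le j$ span $\mathcal P_j$.

Put $\zeta_t=(t-t_0,X_t-X_{t_0})$ and $\varrho=1/(2A\sqrt{d+1})$. Apply (2.4) and Gronwall's inequality along the segment from $(t_0,X_{t_0})$ to $(t,X_t)$. As long as $|\zeta_t|\le\varrho$, this gives

$$\tfrac12\|q\|_0\le\|q\|_{t,X_t}\le2\|q\|_0,\qquad q\in\mathcal P_m. \tag{3.2}$$

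The coordinates that we control are $y^a_t=p_a(\partial)u_t(X_t)$.

*Step 2: the strategy.* Define the widths

$$w_j=2N\,2^{-2^{m+1-j}},\qquad0\le j\le m+1.$$

They increase with $j$, and they satisfy $w_{m+1}=N$ and $w_{j+1}^2/w_j=2N$. The rules are as follows.

1. At the start of a round, acquire a portfolio of size at most $2N$ for which all $y^a$ vanish. This is possible by (2.5).
2. When $|y^a|$ reaches $w_{j(a)}$, reset $y^a$ to zero and leave the other coordinates unchanged. By (3.1) and (3.2), the required functional has dual norm at most $2Jw_{j(a)}$. By (2.5), a trade of size at most $4Jw_{j(a)}$ achieves the reset. We call $4Jw_{j(a)}$ its *charge*.
3. End the round when $|\zeta_t|=\varrho$, or when the charges in the round total at least $N$, or at time $\tau$. Close out the position and, if $t<\tau$, begin a new round.

These choices can be made measurably. John's ellipsoid depends continuously on the norm, and the portfolios in (2.5) can be supported on a fixed countable dense subset of $I$.

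By (3.1), each component of $u_t(X_t)$ is a combination of the $y^a$ of degree zero, with coefficients of total absolute value at most $JC_0$. Hence $|u_t(X_t)|\le CJw_0$, which is the first assertion.

*Step 3: the dynamics between trades.* By rule 3, any position held for a positive time has size at most $3N$. Therefore

$$|q(\partial)u_t(X_t)|\le4N\|q\|_{t,X_t}\quad(q\in\mathcal P_{m+2}),\qquad|q(\partial)\partial_tu_t(X_t)|\le4NA\|q\|_{t,X_t}\quad(q\in\mathcal P_m).$$

By (2.4) and (3.2), we have $\|z_lp_a\|_{t,X_t}\le2A$ and $\|z_lz_{l'}p_a\|_{t,X_t}\le2A^2$. Itô's formula then shows that the drift of $y^a$ is at most $CA^2N$ in absolute value, and that its volatility is at most $CAN$.

There is a better volatility bound when $j=j(a)<m$. By (2.4) and (3.1), $z_lp_a$ is a combination of basis elements of degree at most $j+1$, with coefficients of total absolute value at most $JA$. The corresponding coordinates are bounded by $w_{j+1}$. Since $w_{m+1}=N$, we conclude that for every $a$,

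$$|\text{volatility of }y^a|\le CJA\,w_{j(a)+1}. \tag{3.3}$$

*Step 4: the turnover.* Let $R_a$ be the total number of resets of $y^a$, and write $j=j(a)$. The process $(y^a)^2$ starts each round at zero, stays nonnegative, and falls by $w_j^2$ at each reset. Apply Itô's formula, sum over the rounds and divide by $w_j$. Using Step 3, we get

$$w_jR_a\le CJ^2A^2\frac{w_{j+1}^2}{w_j}+CA^2N+\int_0^\tau H^a\cdot dW\le CJ^2A^2N+\int_0^\tau H^a\cdot dW,$$

where $|H^a|\le CJAN$. Let $R$ be the number of rounds that end with $|\zeta|=\varrho$. The same argument applied to $|\zeta|^2$ gives

$$R\le CA^2+\int_0^\tau H\cdot dW,\qquad|H|\le CA.$$

These estimates hold up to the time of any given trade, with the same bounds on the integrands. Hence trades do not accumulate.

Let $Q=4J\sum_aw_{j(a)}R_a$ be the total charge. There are at most $1+R+Q/N$ rounds. Closing out a position involves no more volume than was traded earlier in its round. Therefore

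$$V\le2\big(2N(1+R+Q/N)+Q\big)=4N(1+R)+6Q.$$

The right side is at most $CJ^4A^2N$ plus a stochastic integral whose integrand is bounded by $CJ^4A^2N$. This proves the second assertion, and it shows that $V\in L^2$. □

### 3.2 The Lower Bound

*Proof of Lemma 2.7.* Write $m=n'$ and $M=M_{n+2}$. Then $e^n\le M\le\exp(Cn^b)=\epsilon^{-o(1)}$. In view of (2.6), we may assume that $\mathbb EV\le M^2$. Let $\mathbf m$ denote the measure $dt\otimes P$ on $\{t<\tau_0\}$.

*Step 1: the exposure is small.* Let $Y$ be the martingale formed by the two stochastic integrals in (2.3). Then $Y_\tau=L-\epsilon V$ and $\mathbb EL=\epsilon\,\mathbb EV\ge0$. Put $\delta=\epsilon^{1/(9p)}$. By (2.1), for small $\epsilon$,

$$\mathbb E|Y_\tau|\le\mathbb E|L-\mathbb EL|+2\epsilon\,\mathbb EV\le C\epsilon^{1/(2p)}+2\epsilon M^2\le\delta^4 .$$

By Doob's inequality, $|Y|$ reaches $\delta^2$ with probability at most $\delta^2$. The quadratic variation accumulated before it does so has mean at most $\delta^4$. Hence

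$$\mathbf m\big(|u_t(X_t)|>\delta\big)\le C\delta^2. \tag{3.4}$$

*Step 2: from one order to the next.* Let $v_t(x)$ be a component of $\partial_x^\alpha u_t(x)$, with $|\alpha|<m$, and put $y_t=v_t(X_t)$. On $[0,\tau_0]$, the process $y$, its drift and the sum of its absolute jumps are all bounded by $CM(1+V)$. Its volatility is $\sigma_t^\top\nabla v_t(X_t)$.

For $w>0$, consider $\sqrt{w^2+y^2}-w$. This function of $y$ is convex and 1-Lipschitz, and it lies between $0$ and $|y|$. Its second derivative is at least $1/(3w)$ on $[-w,w]$. Itô's formula, localization and the ellipticity of $\sigma$ give

$$\mathbb E\int_0^{\tau_0}\mathbf 1_{\{|y_t|\le w\}}\,|\nabla v_t(X_t)|^2\,dt\le CwM(1+\mathbb EV)\le CwM^3. \tag{3.5}$$

Set $w_j=M^7\delta^{2^{-j}}$. These numbers increase with $j$, and $w_j/w_{j+1}^2=M^{-7}$. For $j=|\alpha|$, inequality (3.5) yields

$$\mathbf m\big(|y_t|\le w_j,\ |\nabla v_t(X_t)|>w_{j+1}\big)\le CM^{-4}. \tag{3.6}$$

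Let $\mathcal B$ be the set on which, for some $j\le m$, a component of a net Greek of order $j$ exceeds $w_j$ in absolute value. Consider the least such $j$, and use (3.4) and (3.6). For small $\epsilon$, this gives

$$\mathbf m(\mathcal B)\le C\delta^2+Cn^dM^{-4}\le M^{-3}.$$

*Step 3: the position is large.* We have $\log(1/\epsilon)\ge2^{n-1}$ and $2^{n-m}\ge n^{b+1}$. Consequently, for small $\epsilon$,

$$w_m\le M^7\exp\big(-n^{b+1}/(18p)\big)\le M^{-2}.$$

Outside $\mathcal B$, every $q\in\mathcal P_m$ with $\|q\|_{t,X_t}\le1$ therefore satisfies

$$|q(\partial)g_t(X_t)|\le|\lambda_t|+|q|_1w_m\le V+M^{-1}.$$

Thus $N_m\le V+M^{-1}$ outside $\mathcal B$, while $N_m\le M^2$ on $\mathcal B$. Integrating, we obtain

$$\int N_m\,d\mathbf m\le T\,\mathbb EV+(T+1)/M,$$

and the lemma follows. □

### 3.3 A Comparison to Other Work on Transaction Costs and Static Hedging

The results behind (1.1) concern nonredundant instruments. Similarly, the general lower bounds for tracking problems in [4] assume that the target has a positive definite covariance. Kallsen and Muhle-Karbe [15] discuss gamma hedging with an option that is traded once. Fernandez-Tapia and Guéant [7] study vega hedging with illiquid vanillas.

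The closest predecessor is the work of Goodman and Ostrov [9]. By a formal three-scale expansion, they argue that adding one redundant option to the Merton problem substantially reduces the loss from transaction costs. Their strategy uses very different tolerances for deviations of delta type and of gamma type. The nested bands of Lemma 2.6 extend that idea. Here the number of bands must grow as $\epsilon\to0$, and losing a factor $C^m$ would change the exponent in (1.2). The basis (3.1) and the restarting rule keep such losses polynomial in $m$ and $A_m$.

Lemma 2.7 uses the principle that a small semimartingale has a small volatility, familiar from Norris's lemma [18]. The exact exponent of $w$ in (3.5) produces the base $2$ in the lower bound.

Exact static hedges are known in special situations, such as barrier options under put-call symmetry [3, 5] and European options hedged with shorter maturities [6]. When they have finite size, they cost $O(\epsilon)$. Optimal static positions in the absence of an exact hedge are studied in [11, 12]. Theorem 2.5 measures how much rebalancing is needed to remove the risk that such positions leave.

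## 4 Asian Options in the Nontraded Asset Model

We take a driftless, constant-coefficient case of the model in Section 5 of [11]. The index is

$$X_t=X_0+\nu W'_t+\sqrt{1-\nu^2}\,W''_t,\qquad|\nu|<1.$$

The costly instruments are the forward on $X$ and the calls on $X$ of all strikes, all with maturity $T$. We hedge until $\tau=T$. When $\nu=0$ the stock is of no use, and this is the Bachelier model with a cost on every instrument.

For $\beta>0$, the exotic pays $(\bar X-K^e)^+$, where

$$\bar X=\frac\beta T\int_0^T\Big(1-\frac tT\Big)^{\beta-1}X_t\,dt.$$

The ordinary Asian call corresponds to $\beta=1$.

**Theorem 4.1.** *In this model, under Assumption 2.1, there is a constant $C$ such that, for all small $\epsilon$,*

$$\Big(\log\log\frac1\epsilon\Big)^{-C}\le\frac{\Pi(\epsilon)}{\epsilon\,(\log1/\epsilon)^{\log_4(4\beta+1)}}\le\Big(\log\log\frac1\epsilon\Big)^{C}.$$

To prepare for the proof, let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put

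$$s=T-t,\qquad\omega(t)=(s/T)^\beta,\qquad\vartheta=\frac1{2\beta+1},\qquad r=\sqrt{2/\vartheta-1}=\sqrt{4\beta+1}.$$

We have $\bar X=X_0+\int_0^T\omega\,dX$. Given $\mathcal F_t$, the variable $\bar X-K^e$ is Gaussian with variance $\omega(t)^2\vartheta s$ and mean $\omega(t)(X_t-K_t)$, where

$$K_t=\frac1{\omega(t)}\Big(K^e+\int_0^tX_{t'}\,\omega'(t')\,dt'\Big).$$

Assumption 2.2 therefore holds with $D=\mathbb R$ and $\varsigma=\sqrt{1-\nu^2}$. The forward has exposure $1$, and the other exposures are

$$f^K(t,x)=\Phi\Big(\frac{x-K}{\sqrt s}\Big),\qquad g_t(x)=\omega(t)\,\Phi\Big(\frac{x-K_t}{\sqrt{\vartheta s}}\Big). \tag{4.1}$$

At each instant, then, the Asian option looks like a call with the shorter remaining life $\vartheta s$.

**Lemma 4.2.** *For $m\ge2$, $t<T$ and $q\in\mathcal P_m$, the following hold.*

*(a) $\sqrt s\,\sup_i|\partial_xq(\partial)f^i|+s\sup_i|\partial_tq(\partial)f^i|\le m^C\|q\|_{t,x}$, and $\sum_j|q_j|s^{-j/2}\le C^m\|q\|_{t,x}$.*

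*(b) $N_m(t)+s\dot N_m(t)\le m^Cr^m\omega(t)$.*

*(c) $\mathbb EN_m(t)\ge c\,m^{-1/4}r^m$ for $T/4\le t\le T/2$ and all large $m$.*

*Proof of Theorem 4.1.* Note that $r^n$ is comparable to $(\log1/\epsilon)^{\log_4(4\beta+1)}$.

For the upper bound, let $s_l=2^{-l}T$ and consider the period during which $s_l/2\le s\le s_l$. Rescale time by $s_l$ and space by $\sqrt{s_l}$, and divide $g$ by $2^{-l\beta}$. By parts (a) and (b) of Lemma 4.2, the rescaled exposures satisfy

$$A_m\le m^C,\qquad\overline N_m\le m^Cr^m,$$

uniformly in $l$. Iterating (a) and then using (b), they also satisfy Assumption 2.3 with $b=2$, uniformly in $l$.

Apply Lemma 2.6 with $m=n$, and multiply the resulting positions by $2^{-l\beta}$. During this period the net exposure is at most $\epsilon\,n^Cr^n2^{-l\beta}$. The turnover is at most $n^Cr^n2^{-l\beta}(1+Z^l)$, where $Z^l$ is a martingale increment with quadratic variation at most one.

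Use these strategies in succession until $2^{-l\beta}\le\epsilon$. Hold no options afterwards, when the exposure is at most $\epsilon$ by (4.1). Throughout, choose $\theta$ to cancel the first integral in (2.3). Since $\sum_l2^{-l\beta}<\infty$, the loss satisfies the hypothesis of (2.2) with $h=\epsilon n^Cr^n$. Thus $\Pi(\epsilon)\le\epsilon n^Cr^n$.

For the lower bound, Assumption 2.3 holds up to $T_0=T/2$, and we have just seen that $\Pi(\epsilon)<\sqrt\epsilon$ for small $\epsilon$. Lemma 2.7 and part (c) give

$$\Pi(\epsilon)\ge\epsilon\big(c\,n^{-1/4}r^{n'}-1\big)\ge\epsilon\,n^{-C}r^n.\qquad\square$$

We record an interpolation bound for use here and in Section 5. Suppose that complex nodes $\zeta_0,\dots,\zeta_m$ satisfy $|\zeta_j|\le C$ and $|\zeta_j-\zeta_l|\ge c|j-l|/m$. Then every polynomial $q$ of degree at most $m$ in one variable satisfies

$$|q|_1\le C^m\max_j|q(\zeta_j)|. \tag{4.2}$$

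This follows from Lagrange's formula, since $j!\,(m-j)!\ge(m/2e)^m$.

*Proof of Lemma 4.2.* Let $h_j$ be the orthonormal Hermite functions. They are multiples of $H_j(v)e^{-v^2/2}$, where $H_j$ is the Hermite polynomial, and they satisfy $|h_j|\le1$ by [13].

Let $G$ lie in the span of $h_0,\dots,h_m$. Then $\|G\|_\infty\le C\sqrt m\,\|G\|_2$. The three-term recurrences give $\|G'\|_2+\|vG\|_2\le C\sqrt m\,\|G\|_2$. It follows that $\|G\|_1\le C\sqrt m\,\|G\|_2$. Since $\|G\|_2^2\le\|G\|_1\|G\|_\infty$, we also get $\|G\|_2\le C\sqrt m\,\|G\|_\infty$.

(a) With $v=(x-K)/\sqrt s$, we can write

$$q(\partial)f^K=q_0\Phi(v)+G(v),\qquad G=\tilde q(\partial_v)\varphi,\qquad\tilde q(z)=\sum_{j\ge1}q_js^{-j/2}z^{j-1}.$$

As $q$ varies, $G$ ranges over the span of $h_0,\dots,h_{m-1}$. The forward gives $|q_0|\le\|q\|_{t,x}$, and so $\|G\|_\infty\le2\|q\|_{t,x}$.

The bound for $\partial_x$ follows from the norm comparisons above. The bound for $\partial_t$ then follows from $\partial_tf^K=-\frac12\partial_x^2f^K$. Taking Fourier transforms, we find $|\tilde q(i\xi)|\le C\|G\|_1$ for $|\xi|\le1$. The last assertion now follows from (4.2).

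(b) Let $\varphi_\vartheta$ be the centered normal density with variance $\vartheta$. Define the linear map $\mathcal U$ by $\mathcal U(\tilde q(\partial_v)\varphi)=\tilde q(\partial_v)\varphi_\vartheta$. With $v_t=(X_t-K_t)/\sqrt s$, formula (4.1) gives

$$q(\partial)g_t(X_t)=\omega(t)\big(q_0\Phi(v_t/\sqrt\vartheta)+\mathcal UG(v_t)\big). \tag{4.3}$$

To compute $\mathcal U$, we use the generating function

$$\sum_jH_j(v)e^{-v^2/2}\frac{z^j}{j!}=e^{z^2}e^{-(v-2z)^2/2}.$$

The map $\mathcal U$ commutes with $\partial_v$. Applied coefficient by coefficient, it therefore sends the right side to

$$\vartheta^{-1/2}e^{z^2}e^{-(v-2z)^2/(2\vartheta)}=\vartheta^{-1/2}e^{-v^2/(2\vartheta)}\sum_jH_j\Big(\frac v{\vartheta r}\Big)\frac{(rz)^j}{j!}.$$

Since $\vartheta r^2=2-\vartheta$, we obtain

$$\mathcal Uh_j(v)=\vartheta^{-1/2}\,r^j\,h_j(\hat v)\,e^{-(1-\vartheta)\hat v^2/2},\qquad\hat v=\frac v{\vartheta r}. \tag{4.4}$$

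As $\vartheta<1$, it follows that

$$(1+|v|)\,|\mathcal UG(v)|\le m^Cr^m\|G\|_\infty. \tag{4.5}$$

Together with (4.3), this bounds $N_m$. Next, $dK_t/dt=-\beta v_t/\sqrt s$, so that

$$\partial_tg=-\frac\beta s\,g+\frac{\beta v_t}{\sqrt s}\,\partial_xg-\frac\vartheta2\,\partial_x^2g .$$

Apply $q(\partial)$ to this identity, and use (a) and (4.3) for the polynomials $q$, $zq$ and $z^2q$. The polynomial $zq$ has no constant term, so (4.5) absorbs the factor $v_t$. This bounds $s\dot N_m$.

(c) Choose $q$ with $q_0=0$ and $G=h_{m-1}$. Then $\|q\|_{t,x}\le1$, and so

$$N_m(t)\ge\omega(t)\,|\mathcal Uh_{m-1}(v_t)|.$$

For $T/4\le t\le T/2$, the variable $v_t$ is Gaussian, with a density bounded below on compact sets uniformly in $t$. By [19, Section 8.22], locally uniformly in $v$,

$$h_j(v)=\pi^{-1/2}(2/j)^{1/4}\Big(\cos\big(\sqrt{2j+1}\,v-j\pi/2\big)+o(1)\Big).$$

Hence $\int_{-1}^1|h_j|\,dv\ge cj^{-1/4}$ for large $j$, and (4.4) completes the proof. □

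**Remark 4.3.** For the entropic risk measure, Theorem 4.1 still describes the excess of the indifference price when risk is evaluated under a measure that gives $W$ a constant drift. The logarithm of the density is affine in $W'_T$ and $X_T$, and it enters the problem as an additional claim. Stock trading and a fixed forward position offset that claim at cost $O(\epsilon)$.

## 5 Barrier and Volatility Options in the Heston Model

We now consider volatility risk, a main motivation for static-dynamic hedging in [11, 12]. Let

$$dS_t=S_t\sqrt{Y_t}\,dW'_t,\qquad dY_t=\kappa(\bar y-Y_t)\,dt+\eta\sqrt{Y_t}\,\big(\nu\,dW'_t+\sqrt{1-\nu^2}\,dW''_t\big),$$

where $\kappa,\bar y,\eta>0$ and $|\nu|<1$. The state is $(x,y)=(\log S,Y)$. Let $D\subset\mathbb R\times(0,\infty)$ be a compact rectangle with the initial state in its interior. Let $\tau$ be the smaller of $T$ and the hitting time of $\partial D$.

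The vanillas are the puts with strikes $K>0$ and maturities in $[T_1,T_2]$, where $T<T_1<T_2$. Trading one put costs $\epsilon\min(K,1)$, so one unit of an instrument consists of $1/\min(K,1)$ puts.

The exotic has a price function $c^e(t,x,y)$ that is a smooth solution of the pricing equation on $[0,T]\times D$. Let $\Gamma_m$ be the largest absolute value attained there by its space derivatives of order at most $m$. The exposures are the $y$-derivatives of the prices, and $\varsigma_t=\eta\sqrt{(1-\nu^2)Y_t}$.

**Theorem 5.1.** *In this setting, under Assumption 2.1, the following hold for small $\epsilon$.*

*(a) If $\Gamma_m\le\exp(Cm\log m)$ for $m\ge2$, then $\Pi(\epsilon)\le\epsilon\,(\log1/\epsilon)^{C\log\log\log(1/\epsilon)}$.*

*(b) If $\Gamma_m\le C^m$ for $m\ge2$, then $\Pi(\epsilon)\le\epsilon\,(\log1/\epsilon)^C$.*

*(c) For every $a>0$ there is $\chi>0$ such that the claim $e^{-\chi Y_T}$, which falls under (b), has $\Pi(\epsilon)\ge\epsilon\,(\log1/\epsilon)^a$.*

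**Remark 5.2.** Part (a) covers knock-out options with bounded payoffs, flat barriers and expiry after $T$. The barriers may be sides of $D$. Indeed, by [16], a smooth solution of an analytic parabolic equation that vanishes on a flat boundary satisfies $|\partial^\alpha c^e|\le C^{|\alpha|+1}|\alpha|!$ locally, up to that boundary.

Part (b) covers every bounded claim $F(Y_{T_e})$ with $T_e>T$, such as a put on the VIX. Given $Y_t=y$, the law of $Y_{T_e}$ is a Poisson mixture of gamma laws, in which $y$ enters only through a Poisson mean $\alpha(t)y$. Hence $|\partial_y^mc^e|\le(2\alpha(t))^m\sup|F|$.

*Proof of Theorem 5.1.* Let $z=\gamma+i\xi$ with $0<\gamma<1$. By [10], the payoff $S^z$ with remaining life $s$ has the price

$$E_z=\exp\Big(zx+B(z,s)\,y+\kappa\bar y\int_0^sB(z,s')\,ds'\Big).$$

Here $B(z,0)=0$ and $\partial_sB=\mathcal R(z,B)$, where

$$\mathcal R(z,B)=\tfrac12(z^2-z)+(\nu\eta z-\kappa)B+\tfrac12\eta^2B^2 .$$

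*Step 1: bounds on the vanillas.* Completing a square in $\operatorname{Im}B$ shows that $B_1=\operatorname{Re}B$ satisfies

$$\partial_sB_1\le-\tfrac12(1-\nu^2)\xi^2+(\nu\eta\gamma-\kappa)B_1+\tfrac12\eta^2B_1^2 .$$

Hence $B_1\le0$. For large $|\xi|$, we also have $B_1\le-c|\xi|$ once $s\ge C/|\xi|$. Differentiating the Riccati equation gives

$$\partial_sB=\tfrac12(z^2-z)\exp\Big((\nu\eta z-\kappa)s+\eta^2\int_0^sB\,ds'\Big). \tag{5.1}$$

It follows that, uniformly in $\gamma$, in $s\in[T_1-T,T_2]$ and on $D$,

$$|B|\le C|z(1-z)|,\qquad|E_z|\le Ce^{-c|\xi|},\qquad|\mathcal R(z,B)|\le R_0,$$

for some constant $R_0$.

A put pays $K-\min(S,K)$. We use the Mellin pair, as in [17],

$$\min(S,K)=\frac1{2\pi}\int_{\mathbb R}\frac{S^zK^{1-z}}{z(1-z)}\,d\xi,\qquad S^z=z(1-z)\int_0^\infty\min(S,K)\,K^{z-2}\,dK. \tag{5.2}$$

For each $K$, choose $\gamma$ such that $K^{1-\gamma}\le2\min(K,1)$. Taking prices in the first formula and differentiating, we obtain

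$$\|q\|_{t,x,y}\le C\sup_{\gamma,s}\int_{\mathbb R}|q(z,B(z,s))|\,e^{-c|\xi|}\,d\xi. \tag{5.3}$$

The space derivatives of the $f^i$ of order at most $m$ are therefore bounded by $\exp(Cm\log m)$ for $m\ge2$. The same holds for their time derivatives, because $\partial_sB$ is bounded.

The price of $\min(S,K)$ is nonnegative, increasing and concave in the spot. Its $x$-derivative thus lies between $0$ and $\min(e^x,K)$. Hence Assumption 2.2 holds.

*Step 2: spanning.* Take $\gamma=\frac12$. For $\xi=0$, formula (5.1) shows that $\partial_sB$ is real and negative. By continuity, there is $\xi_0\in(0,1]$ such that $\operatorname{Re}\partial_sB\le-c$ for $\xi\in[0,\xi_0]$ and $s\in[0,T_2]$. For these $\xi$ and for $s,s'\in[T_1-T,T_2]$, we get

$$|B(z,s)|\ge c,\qquad|B(z,s)-B(z,s')|\ge c|s-s'| .$$

Introduce an auxiliary family of instruments. It consists of the real and imaginary parts of $S^z$, with $\xi\in[0,\xi_0]$ and maturity in $[T_1,T_2]$. By (5.2), each is, up to cash, a put portfolio of size at most $4|z(1-z)|\le5$.

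The exposures of this family are the real and imaginary parts of $BE_z$. Their space derivatives of order at most $m$, and the time derivatives of these, are bounded by $C^m$ for $m\ge1$. The associated norm $\|\cdot\|^{\rm aux}$ satisfies

$$c\sup|q(z,B(z,T'-t))|\le\|q\|^{\rm aux}_{t,x,y}\le5\,\|q\|_{t,x,y},$$

where the supremum is over $\xi\in[0,\xi_0]$ and $T'\in[T_1,T_2]$.

Apply (4.2) first in the variable $B$, at equally spaced maturities. Then apply it in the variable $z$, at equally spaced values of $\xi$. This gives

$$|q|_1\le C^m\|q\|^{\rm aux}_{t,x,y},\qquad q\in\mathcal P_m .$$

The pricing equation bounds the time derivatives of the Greeks of the exotic by their space derivatives. In each of the three cases, Assumption 2.3 therefore holds with $b=2$ for both families.

*Step 3: parts (a) and (b).* For the auxiliary family, Step 2 gives

$$A_m\le C^m,\qquad\overline N_m\le C^m(1+\Gamma_{m+3}).$$

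A strategy in this family can be carried out in puts with at most five times the turnover. Lemma 2.6 with $m=n$, together with (2.2), then gives $\Pi(\epsilon)\le\epsilon\,C^n(1+\Gamma_{n+3})$. This proves both parts.

*Step 4: part (c).* The price of the claim is $c^e=\exp(\psi(t)-\chi(t)y)$, where $\psi$ and $\chi(\cdot)$ are smooth, $\chi(t)>0$ and $\chi(T)=\chi$. Its exposure $g=\partial_yc^e$ is bounded away from zero on $D$, and

$$\mathcal R(\partial)^jg=\mathcal R(0,-\chi(t))^j\,g .$$

On the other hand, (5.3) gives $\|\mathcal R^j\|_{t,x,y}\le CR_0^j$ for the family of all puts.

Choose $\chi$ such that $\mathcal R(0,-\chi)>4^{a+1}R_0$. Then $N_{2j}(t)\ge c\,4^{(a+1)j}$ for all $t\le\tau$ in a fixed neighborhood of $T$. Since $P(\tau=T)>0$ and $N_m$ increases with $m$, we obtain $\underline N_m\ge c\,2^{(a+1)m}$. The lower bound in (2.7) completes the proof. □

## 6 Conclusions

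We have examined the premise of static-dynamic hedging in a model that charges for option trades. Under our martingale, spanning and growth assumptions, good hedges are nearly static in volume, and their cost is $\epsilon^{1-o(1)}$ or less. That cost is bounded on both sides through a static matching problem that does not involve the risk measure. For Asian calls on a Brownian index, the two bounds determine the exact power of $\log(1/\epsilon)$.

The two sides of (2.7) need not agree in general. In the Heston model we have not identified the exact rate, and hedging is confined to a compact region and ends before a barrier option expires. Risk premia are treated only in Remark 4.3, and Assumption 2.1 excludes almost sure super-replication. Finally, the strategies make very many small trades, so the results do not cover fixed costs per trade.
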